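# Synthesizing Short Datalog Programs Is Hard Beyond Rule Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn a Datalog program from examples is to select its rules from a list of candidates. This selection problem is NP-hard, but the known proof says nothing about a synthesizer that may write rules of its own.

We show that this freedom does not help. For every $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish two kinds of instances with $N$ input tuples. In the first, a candidate list of $N^{\varepsilon}$ bits contains a solution. In the second, no Datalog program of $N^{1-\varepsilon}$ bits fits the examples, whatever its recursion, invented predicates, or arities. One binary input relation, one positive example and one negative example suffice. The exponent is optimal, and the result extends to weighted Difflog programs.

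We also show that when the candidates are simple chain rules, it is hard to beat random guessing with any program of $N^{1/2-\varepsilon}$ bits.

## 1 Introduction

A Datalog synthesizer receives a database and some labeled output tuples. It must return rules that derive the positive tuples and avoid the negative ones. Si, Raghothaman, Heo and Naik [2019] model this task as *rule selection*, in which the answer must be a subset of given candidate rules. They prove that rule selection is NP-hard, and attack it with a numerical relaxation called Difflog.

Their hardness proof depends on confining the answer to the candidates. Every instance of their reduction, including those built from unsatisfiable formulas, is fitted by an obvious program that uses other rules. In practice, the candidates are only a hint about where a short program can be found. A user would also accept a somewhat longer program with different rules, or a weighted program that ranks the examples correctly.

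In this paper, we determine how much longer the answer must be allowed to grow before the problem becomes easy. A program that copies the whole database into a rule body has $O(N\log N)$ bits, and fits the examples whenever any program does. We prove that reaching $N^{1-\varepsilon}$ bits is already hard, even when the candidates contain a solution of $N^\varepsilon$ bits.

The difficulty is that a short Datalog program can perform an exponentially long computation, so the proof cannot rely on the shape of its rules. We instead place random keys in the database. If a given formula is satisfiable, a few keys suffice to tell the two examples apart. If it is not, the positive example for one choice of keys maps homomorphically to the negative example for every other choice. Each program then works for at most one choice, and there are too few short programs.

**Contributions.**

1. NP-hardness, under randomized reductions, of distinguishing solvable instances of rule selection from instances that no program of $N^{1-\varepsilon}$ bits fits (Theorem 2). This covers Datalog, Difflog, and every other language that respects homomorphisms.
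2. Hardness of the search problem, even when the synthesized program is too expensive to evaluate (Theorem 3), and a matching upper bound on the exponent (Theorem 4).
3. Hardness of reaching accuracy $1/2+\delta$ with $N^{1/2-\varepsilon}$ bits, when the target is a single chain of binary rules (Theorem 9).

## 2 Related Work

**Rule selection.** The reduction of Si et al. [2019] uses a number of input relations and labels that grows with the formula. Kolaitis, Popa and Qian [2019] study error minimization for rules whose bodies contain only input relations. They prove NP-completeness and inapproximability results, including NP-hardness over a fixed schema. In both papers the answer must be a subset of the candidates.

**Fitting queries to examples.** Ten Cate et al. [2024] show that it is NP-hard to distinguish examples fitted by a path query from examples fitted by no conjunctive query. Their reduction uses many positive examples and does not exclude unions of queries. Funk, Jung and Voellmer [2026] prove NP-completeness of size-bounded fitting in expressive description logics, using two examples. Pitt and Warmuth [1993] rule out every polynomial approximation of the smallest consistent automaton. Cohen [1993] obtains representation-independent hardness for logic programs from cryptographic assumptions. Our bounds concern programs shorter than the database, so they do not subsume such results on PAC prediction.

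**Learning arbitrary programs.** The closest work in method is that of Hirahara [2022], who proves NP-hardness of learning general programs on bit strings, with a subpolynomial gap in size. We take from it the idea of charging for each input of a monotone function through a random string. Its use of secret sharing also guides our Theorem 9. Theorem 2 has only two examples, and relies instead on the fooling set method of communication complexity [Kushilevitz and Nisan, 1997].

**Monotone circuits.** We use, as a tool, a gap for the minimum weight of an input accepted by a monotone circuit. This problem was studied by Alekhnovich et al. [2001] and by Dinur and Safra [2004]; see Guruswami et al. [2026] for a recent account. We prove the version we need in full. The proof borrows the conjunction over a hash family from Marx [2013]. Its use of expanding graphs follows Umans [1999], whose circuits compute monotone functions but may contain negations.

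## 3 Synthesis Beyond the Candidate Rules

### 3.1 Programs and Homomorphisms

A Datalog rule has the form
$$P_0(\mathbf u_0)\leftarrow P_1(\mathbf u_1),\dots,P_j(\mathbf u_j),$$
where the arguments are variables and every head variable occurs in the body. As in Si et al. [2019], rules contain no constants, negation, or inequalities. A database $I$ is a finite set of tuples over the input relations, and we write $N=|I|$. For a program $\Pi$, the set of tuples derivable from $I$ is $\Pi(I)$.

A Difflog program also gives each rule a weight in $[0,1]$. The value of a derivation tree is the product of the weights it uses, with multiplicity. The value $v_\theta$ of a tuple $\theta$ is the supremum over its derivation trees, or $0$ if there are none.

The *length* of a program is the number of bits in its text, including its weights, which we take to be rational.

A *homomorphism* $h:I\to J$ is a map on constants that sends every tuple of $I$ to a tuple of $J$. Applying $h$ to a derivation tree over $I$ gives a derivation tree over $J$ with the same rules. Hence homomorphisms preserve derivability and never decrease Difflog values.

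Our main lower bound uses only this property. A *scorer* is a real-valued function $f(I,c)$ of a database and one of its constants, such that
$$f(I,c)\le f(J,h(c))\quad\text{for every homomorphism } h:I\to J. \tag{1}$$
A *language* is a partial map from bit strings to scorers, not necessarily computable. The length of a scorer is that of its shortest description. For a fixed unary output relation $T$, Datalog is a language, with $f(I,c)$ indicating whether $T(c)$ is derived. So is Difflog, with $f(I,c)=v_{T(c)}$.

### 3.2 The Hardness of Short Programs

Given positive labels $O_+$ and negative labels $O_-$, a program $\Pi$ is *consistent* if $O_+\subseteq\Pi(I)$ and $O_-\cap\Pi(I)=\emptyset$.

**Problem 1 (Rule Selection; Si et al., 2019).** Given $I$, $O_+$, $O_-$ and a set $R$ of candidate rules, find a consistent program $R_s\subseteq R$.

We call an instance *solvable* if such a subset exists. When $O_+=\{T(a)\}$ and $O_-=\{T(b)\}$, a scorer *separates* the labels if $f(I,a)>f(I,b)$. The following is our main result. All proofs are in the Appendix.

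**Theorem 2.** *Fix $0<\varepsilon<1/2$. A randomized polynomial-time algorithm turns any 3-CNF formula $\varphi$ into an instance of rule selection with the following properties.*

*(a) There is a single input relation, which is binary. The labels are $O_+=\{T(a)\}$ and $O_-=\{T(b)\}$. The set $R$ is non-recursive and has length at most $N^\varepsilon$. Its relations have arity at most two, and its rules have at most eleven body atoms.*

*(b) For every outcome of the random choices, the instance is solvable if and only if $\varphi$ is satisfiable.*

*(c) Fix any language. If $\varphi$ is unsatisfiable, then with probability at least $1-2^{-|\varphi|}$ no scorer of length at most $N^{1-\varepsilon}$ separates the labels. For Datalog, this means that no program of that length is consistent.*

Rules of bounded size can be evaluated in polynomial time. Parts (a) and (b), with the random choices fixed arbitrarily, therefore show that rule selection for such rules is NP-complete with one input relation and two labels. This contains the theorem of Si et al.

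Part (c) also settles what a relaxation can achieve on these instances. Difflog minimizes the loss $(1-v_{T(a)})^2+v_{T(b)}^2$. For satisfiable $\varphi$, the candidates attain loss $0$. Otherwise, with high probability, every Difflog program of length at most $N^{1-\varepsilon}$ has $v_{T(a)}\le v_{T(b)}$. Its loss is then at least $1/2$, which is the loss of predicting $1/2$ everywhere.

Passing to the search problem takes an extra argument, because checking whether an arbitrary Datalog program is consistent may require exponential time.

**Theorem 3.** *Fix $0<\varepsilon<1/2$ and a language. Consider the task of finding a separating scorer of length at most $N^{1-\varepsilon}$, given a solvable instance of the form in Theorem 2(a).*

*(a) No deterministic polynomial-time algorithm performs this task, unless $\mathrm{NP}=\mathrm{coNP}$.*

*(b) If separation can be tested in polynomial time for the language, then no randomized polynomial-time algorithm performs it with probability at least $1/2$, unless $\mathrm{NP}=\mathrm{RP}$.*

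Since $\varepsilon$ is arbitrary, these assumptions also exclude every bound on the output that is polynomial in the length of $R$. The exponent $1-\varepsilon$ cannot be raised above $1$, even with more labels. This follows from the canonical query of Chandra and Merlin [1977].

**Theorem 4.** *Fix the input relations, and let all labels belong to one unary relation. One can compute in polynomial time a Datalog program of length $O(N\log N)$ that is consistent whenever some Datalog program is.*

## 4 Locking a Circuit with Random Keys

In this section, we construct the instances of Theorem 2. We work with four binary input relations, $\mathsf{left}$, $\mathsf{right}$, $\mathsf e_0$ and $\mathsf e_1$, and merge them at the end.

### 4.1 From Formulas to Circuits

A monotone circuit consists of input gates, AND gates with two children, and OR gates with at most two children. An OR gate without children is false. The circuit *accepts* a set $S$ of inputs if its output is true when exactly the inputs in $S$ are true.

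**Lemma 5.** *Fix $0<\eta<1$. From a 3-CNF formula $\varphi$ one can compute in polynomial time integers $t\ge|\varphi|$ and $k\le t^\eta$, and a monotone circuit $C$ whose output is an OR gate, such that:*

*(a) $C$ has at least $t$ inputs, at most $t^{1+\eta}$ gates, and depth at most $k$;*

*(b) if $\varphi$ is satisfiable, $C$ accepts a set of at most $k$ inputs;*

*(c) if $\varphi$ is unsatisfiable, $C$ rejects every set of fewer than $t$ inputs.*

By padding $\varphi$, we may assume that $t$ exceeds any fixed constant. The lemma does not yet bound the length of programs, since one short rule could switch on all inputs at once. The keys will prevent this.

### 4.2 From Circuits to Databases

**The keys.** Let $q$ be the least power of two that is at least the number of inputs of $C$, so that $q\ge t\ge 8$. Identify the inputs with distinct elements of $\mathbb F_q$. A *secret* is a polynomial $\omega$ over $\mathbb F_q$ of degree less than $t$.

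The *key* $\kappa_\omega(\sigma)$ of an input $\sigma$ consists of the bits of $\sigma$, then the bits of $\omega(\sigma)$, then one bit that makes the parity even. Keys have length $\ell=2\log_2q+1$. We say that a word $\beta_1\cdots\beta_j$ can be *read* from a constant if a path with edges $\mathsf e_{\beta_1},\dots,\mathsf e_{\beta_j}$ starts there.

The database $I_\omega$ is the disjoint union of two parts.

**The positive part, $A_\omega$.** Each gate of $C$ is a constant, and $a$ is the output gate.

1. An AND gate $g$ with children $g',g''$ has the tuples $\mathsf{left}(g,g')$ and $\mathsf{right}(g,g'')$.
2. An OR gate $g$ has both $\mathsf{left}(g,g')$ and $\mathsf{right}(g,g')$ for each child $g'$.
3. An input $\sigma$ has $\mathsf{left}(\sigma,\sigma)$ and $\mathsf{right}(\sigma,\sigma)$. It also starts a path, through fresh constants, that spells $\kappa_\omega(\sigma)$.

**The negative part, $B_\omega$.** Its constants are $b$, $b'$, $\top$ and the nonempty proper prefixes of keys. We identify $b$ with the empty prefix.

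1. For $z\in\{b,b'\}$, include $\mathsf{left}(b,z)$ and $\mathsf{right}(b',z)$.
2. For $z\in\{b,b',\top\}$, include $\mathsf{right}(b,z)$ and $\mathsf{left}(b',z)$, and put $(\top,z)$ in all four relations.
3. Let $u$ be a proper prefix of a key, possibly empty, and let $\beta$ be a bit. If $u\beta$ is a proper prefix of a key, include $\mathsf e_\beta(u,u\beta)$. If $u\beta$ is a key, include nothing. Otherwise include $\mathsf e_\beta(u,\top)$.

The first two items adapt the usual template for Horn satisfiability [Feder and Vardi, 1998]. The constant $\top$ stands for a true gate, while $b$ and $b'$ stand for gates that fail on the left and on the right.

By the third item, the path from $b$ along a key is forced and stops one edge short. Any other word of length $\ell$ reaches $\top$ and can stay there. Therefore:
$$\text{a word of length }\ell\text{ can be read from }b\text{ if and only if it is not a key.}\tag{2}$$

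**The candidate rules, $R$.** There are *gate rules*
$$T_d(x)\leftarrow\mathsf{left}(x,y),\ \mathsf{right}(x,z),\ T_{d-1}(y),\ T_{d-1}(z)\qquad(1\le d\le k)$$
and *key rules*
$$r_{j,i,\beta}:\quad P_{j,i}(x)\leftarrow\mathsf e_\beta(x,y),\ P_{j,i+1}(y)\qquad(1\le j\le k,\ 1\le i\le\ell,\ \beta\in\{0,1\}).$$
Here each $P_{j,1}$ stands for $T_0$, and the atom $P_{j,\ell+1}(y)$ is omitted. The labeled relation is $T=T_k$, with $T(a)$ positive and $T(b)$ negative.

For example, suppose that $C$ is the OR of two inputs. The gate rules, together with key rules spelling either key, derive $T(a)$ and not $T(b)$. Selecting all key rules also derives $T(a)$, but now a non-key can be read from $b$, and $T(b)$ follows.

**Lemma 6.** *For every secret $\omega$, this instance is solvable if and only if $\varphi$ is satisfiable.*

### 4.3 Comparing Two Secrets

For secrets $\omega,\omega'$, let $S(\omega,\omega')$ be the set of inputs $\sigma$ with $\omega(\sigma)=\omega'(\sigma)$. The next lemma carries the argument from subsets of $R$ to arbitrary programs.

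**Lemma 7.** *If $C$ rejects $S(\omega,\omega')$, there is a homomorphism $I_\omega\to I_{\omega'}$ that sends $a$ to $b$.*

It remains to merge the input relations.

**Lemma 8.** *A database $J$ over four binary relations can be converted in polynomial time into a database $G(J)$ over one binary relation, whose constants include those of $J$, such that:*

*(a) $|J|\le|G(J)|\le33|J|$;*

*(b) every homomorphism $J\to J'$ extends to a homomorphism $G(J)\to G(J')$;*

*(c) ten fixed non-recursive rules, of arity at most two and with at most eleven body atoms, recover the four relations from $G(J)$. Under any subset of these rules, each of the four relations is either recovered exactly or empty.*

## 5 Hardness for Chain Rules

Si et al. [2019] generate their candidates from seed rules with a chain pattern. The gate rules above are not chains, so we also consider the candidates
$$P_i(x,z)\leftarrow\mathsf e_\beta(x,y),\ P_{i+1}(y,z),\qquad\quad P_L(x,z)\leftarrow\mathsf e_\beta(x,z),\tag{3}$$
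for $1\le i<L$ and $\beta\in\{0,1\}$, with labeled relation $P_1$. Selecting one rule for each $P_i$ amounts to choosing a binary word of length $L$.

**Theorem 9.** *Fix $0<\varepsilon,\delta<1/2$. A randomized polynomial-time algorithm turns any 3-CNF formula $\varphi$ into an instance with the candidates (3), where $L\le N^\varepsilon$ and $|O_+|=|O_-|$, such that:*

*(a) if $\varphi$ is satisfiable, there is a solution with one rule for each $P_i$;*

*(b) otherwise, with probability at least $0.99$, every Datalog program of length at most $N^{1/2-\varepsilon}$ is correct on at most a $1/2+\delta$ fraction of the labels.*

The proof is independent of Section 4. It starts from the hardness of syndrome decoding [Song, 2026] and encodes each label by linear secret sharing [Karchmer and Wigderson, 1993]. The shares are hidden at secret addresses, and analyzed by a Fourier estimate in the style of the pattern matrix method [Sherstov, 2011].

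## 6 Conclusion

The hardness of Datalog synthesis persists when the candidate rules are treated as a hint. In the worst case, an efficient synthesizer cannot do much better than copy the database, even when a very short solution is among the candidates. Two questions remain open. For chain rules, we do not know whether the exponent $1/2$ can be raised. Our method also does not cover programs with negation or inequalities, which need not satisfy (1).

## A Proof of Lemmas 5–8

We use the following consequence of the explicit lossless expanders of Guruswami, Umans and Vadhan [2009].

**Fact A.** *Fix $\alpha>0$. For all integers $U\ge K\ge2$ there is a map $\Gamma:[U]\times[D]\to[M]$, computable in time polynomial in $\log U$, with*
$$D=O\big((\log U\log K)^{1+1/\alpha}\big),\qquad M\le D^2K^{1+\alpha},$$
*such that $|\Gamma(X\times[D])|\ge|X|$ whenever $|X|\le K$.*

Write $\Gamma(u)=\{\Gamma(u,d):d\in[D]\}$. Applying the fact to sets of size $K$ gives:
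$$\text{if }|S|<K,\text{ then fewer than }K\text{ vertices }u\text{ satisfy }\Gamma(u)\subseteq S.\tag{4}$$

**Proof of Lemma 5.** By adding unused variables, assume that $\varphi$ has $n$ variables and at most $n$ clauses, with $n$ sufficiently large in terms of $\eta$. We allow constant gates until the last step.

Let $n\le K\le2^n$. We first build a circuit $C_1$ that has a small accepted set when $\varphi$ is satisfiable, and otherwise rejects all sets of size less than $K$.

**1. Inputs.** Apply Fact A with $\alpha=1$, taking as left vertices the nonempty binary strings of length at most $n$. Then $D=O(n^4)$ and $M=K^{O(1)}$. The inputs of $C_1$ are the elements of $[M]$. We write $S_z$ for the bit indicating $z\in S$.

**2. Tests.** Encode a string $u$ by the vector $\hat u$ that lists each of its bits together with its negation. By De Morgan's laws, a Boolean circuit for a function $g$ gives a monotone circuit $\hat g$, larger by a constant factor, with $\hat g(\hat u)=g(u)$.

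For $u\in\{0,1\}^{i-1}$, let $g_{i,\beta,d,z}(u)$ indicate that $\Gamma(u\beta,d)=z$. Circuits of size $n^{O(1)}$ for these functions can be built in polynomial time. Define the monotone circuit
$$\mathrm{Test}_{i,\beta}(Y,S)=\bigwedge_{d\in[D]}\ \bigvee_{z\in[M]}\big(S_z\wedge\hat g_{i,\beta,d,z}(Y)\big).$$
On $Y=\hat u$, it is true exactly when $\Gamma(u\beta)\subseteq S$.

**3. Hash tables.** Choose a prime $p$ with $nK^2<p\le2nK^2$. For $r\in\mathbb F_p$, put $h_r(u)=\sum_ju_jr^j$.

For each $r$ we build a table indexed by $0\le i\le n$ and $v\in\mathbb F_p$. Its entries consist of a flag $F_{i,v}$ and a vector $Y_{i,v}$ of $2i$ gates. The flag $F_{0,v}$ is true exactly when $v=0$. For $i\ge1$, write $v_\beta=v-\beta r^i$ and set
$$E_{i,v,\beta}=F_{i-1,v_\beta}\wedge\mathrm{Test}_{i,\beta}(Y_{i-1,v_\beta},S),$$
$$F_{i,v}=\bigvee_{\beta\in\{0,1\}} E_{i,v,\beta},\qquad Y_{i,v}=\bigvee_{\beta\in\{0,1\}}\Big(E_{i,v,\beta}\wedge(Y_{i-1,v_\beta},\hat\beta)\Big).$$
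The last formula is read coordinatewise. The output of $C_1$ is the conjunction, over all $r$, of
$$\mathrm{Out}_r=\bigvee_v\big(F_{n,v}\wedge\hat\varphi(Y_{n,v})\big).$$
Large conjunctions and disjunctions are implemented as balanced binary trees.

**4. Satisfiable formulas.** Let $x$ satisfy $\varphi$, and let $S$ be the union of $\Gamma(u)$ over the nonempty prefixes $u$ of $x$. Then $|S|\le nD$.

Fix $r$. By induction on $i$ and monotonicity of the tests, the prefix $u$ of length $i$ satisfies $F_{i,h_r(u)}=1$ and $Y_{i,h_r(u)}\ge\hat u$ coordinatewise. Since $\hat\varphi$ is monotone, $\mathrm{Out}_r$ is true. Thus $C_1$ accepts $S$.

**5. Unsatisfiable formulas.** Let $|S|<K$. Call a string *live* if each of its nonempty prefixes $u$ has $\Gamma(u)\subseteq S$. By (4), fewer than $K$ nonempty strings are live.

Two distinct strings of equal length have the same hash for at most $n$ values of $r$. Since $p>nK^2$, we can fix an $r$ such that $h_r$ is injective on the live strings of each length.

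We claim that $(F_{i,v},Y_{i,v})=(1,\hat u)$ if a live string $u$ of length $i$ has hash $v$, and that the entry is all zero otherwise. This holds for $i=0$. If it holds for $i-1$, then by step 2 the gate $E_{i,v,\beta}$ is true exactly when some live string of length $i$ ends in $\beta$ and has hash $v$. By injectivity, this happens for at most one $\beta$, which gives the claim for $i$.

Hence $\mathrm{Out}_r$ is true only if some live string satisfies $\varphi$. If $\varphi$ is unsatisfiable, $C_1$ rejects $S$.

**6. Bounds for $C_1$.** Expansion gives $M\ge K$, so $C_1$ has at least $K$ inputs. Since $n\le K\le2^n$, there is an absolute integer constant $c$ such that $C_1$ has at most $K^c$ gates and depth at most $n^c$, and the set in step 4 has size at most $n^c$. The construction takes time $K^{O(1)}$.

**7. Amplification.** Set
$$\alpha=\eta/4,\qquad \mu=\lceil4c/\eta\rceil,\qquad K=n^{\lceil4(c+2)/\eta\rceil},\qquad t=K^\mu.$$
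For $1\le j<\mu$, we build $C_{j+1}$ from a circuit $C_j$ with at least $K^j$ inputs. Apply Fact A to the inputs of $C_j$, with threshold $K^j$, to get $\Gamma_j$ with parameters $D_j$ and $M_j$. Take $M_j$ disjoint copies of $C_1$. Replace each input $u$ of $C_j$ by the conjunction of the outputs of the copies in $\Gamma_j(u)$. Since $M_j\ge K^j$, the result has at least $K^{j+1}$ inputs.

We show by induction that $|C_j|\le n^{2j}K^{j(1+\alpha)+c}$. This bound is polynomial in $n$, so $D_j$ is polylogarithmic in $n$, and hence at most $n$. Therefore
$$|C_{j+1}|\le n|C_j|+n^2K^{j(1+\alpha)+c},$$
which gives the bound for $j+1$. Each round adds at most $n^c+n$ to the depth.

If $\varphi$ is satisfiable, an accepted set for $C_j$ gives one for $C_{j+1}$ that is at most $n^{c+1}$ times larger. So $C_\mu$ accepts a set of size at most $n^{(c+1)\mu}$.

Suppose that $\varphi$ is unsatisfiable and that $C_j$ rejects all sets of size less than $K^j$. If fewer than $K^{j+1}$ inputs of $C_{j+1}$ are true, then by step 5 fewer than $K^j$ copies of $C_1$ accept. By (4), fewer than $K^j$ inputs of $C_j$ are true, so $C_{j+1}$ rejects. By induction, $C_\mu$ rejects all sets of size less than $t$.

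**8. The final circuit.** In $C_\mu$, replace the constant $0$ by a childless OR gate and the constant $1$ by one fresh input. Add an OR gate above the output, and call the result $C$. The accepted set grows by one element, and (c) is preserved by monotonicity.

Put $k=n^{(c+2)\mu}\le t^{\eta/4}$. For large $n$, this bounds both the depth of $C$ and the size of the accepted set, and $t\ge|\varphi|$. Finally, $n^{2\mu}\le t^{\eta/4}$ and $K^c\le t^{\eta/4}$, so
$$|C|\le t^{1+3\eta/4}+3\le t^{1+\eta}.\qquad\square$$

**Proof of Lemma 6.** Given $R_s\subseteq R$, let $W_j$ be the set of words $\beta_1\cdots\beta_\ell$ such that $r_{j,i,\beta_i}\in R_s$ for all $i$. Put $W=\bigcup_jW_j$. Then $T_0(c)$ is derived exactly when some word of $W$ can be read from $c$.

Suppose that $\varphi$ is satisfiable, and let $C$ accept $S$ with $|S|\le k$. Select all gate rules. For each $\sigma\in S$, use a separate index $j$ to select the key rules that spell $\kappa_\omega(\sigma)$.

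By induction on $d$, the tuple $T_d(g)$ is derived for every gate $g$ that is true under $S$ and has height at most $d$. For inputs, the induction step uses their loops. Thus $T(a)$ is derived.

By (2), $T_0(b)$ is not derived. Neither is $T_0(b')$, because $b'$ has no outgoing $\mathsf e_0$ or $\mathsf e_1$ edge. The left successors of $b$ and the right successors of $b'$ lie in $\{b,b'\}$. By induction, no $T_d(b)$ or $T_d(b')$ is derived, and the selection is a solution.

Conversely, let $R_s$ be a solution. Since it derives $T(a)$, it contains every gate rule. It cannot derive $T_0(b)$, because the loops at $b$ would then give $T(b)$. By (2), every word of $W$ is a key.

Each $W_j$ is a Cartesian product of subsets of $\{0,1\}$. If it contained two words, it would contain two that differ in one position, and these cannot both have even parity. Hence $|W|\le k$.

Let $S$ be the set of inputs whose keys lie in $W$. Among gates, $T_0$ holds exactly on $S$. By induction on $d$, the tuple $T_d(g)$ is derived for a gate $g$ only if $g$ is true under $S$. So $C$ accepts $S$. Since $|S|\le k<t$, Lemma 5(c) shows that $\varphi$ is satisfiable. $\square$

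**Proof of Lemma 7.** Evaluate $C$ on $S(\omega,\omega')$. We map all of $I_\omega$ into $B_{\omega'}$.

1. Send every constant of $B_\omega$ to $\top$. This preserves its tuples, since $\top$ has a loop in every relation.

2. Send every true gate to $\top$. Send a false gate to $b$ if all its left successors are false, and to $b'$ otherwise. False inputs and false OR gates go to $b$, so $a$ goes to $b$. A gate sent to $b'$ is a false AND gate with a true left child, so its right child is false.

3. Consider the $\mathsf{left}$ and $\mathsf{right}$ tuples of $A_\omega$. The only such tuples on $\{b,b',\top\}$ that are missing from $B_{\omega'}$ are $\mathsf{left}(b,\top)$ and $\mathsf{right}(b',\top)$. By step 2, neither occurs as an image.

4. Send the path attached to a true input to $\top$. For a false input $\sigma$, we have $\omega(\sigma)\ne\omega'(\sigma)$. The only key of $\omega'$ that begins with $\sigma$ is $\kappa_{\omega'}(\sigma)$, so $\kappa_\omega(\sigma)$ is not a key of $\omega'$. By (2), it can be read from $b$ in $B_{\omega'}$. Map the path attached to $\sigma$ along such a reading.

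These steps cover every tuple of $I_\omega$. $\square$

**Proof of Lemma 8.** Name the four relations $E_0,\dots,E_3$, and the new relation $\mathsf{edge}$. Give each constant of $J$ color $6$. For each tuple $\theta=E_j(c,c')$, add a vertex $p_\theta$ of color $8+j$, a vertex $p'_\theta$ of color $7$, and the edges
$$p_\theta\to c,\qquad p_\theta\to p'_\theta,\qquad p'_\theta\to c'.\tag{5}$$
Through each vertex of color $\lambda$, attach a directed cycle of length $\lambda$ whose other vertices are fresh.

Each tuple contributes at most $21$ edges, and each of the at most $2|J|$ constants contributes $6$. This proves (a). For (b), extend $h$ by $p_\theta\mapsto p_{h(\theta)}$ and $p'_\theta\mapsto p'_{h(\theta)}$, and map each attached cycle onto the corresponding one.

For (c), use six rules that define $Z_\lambda(x)$, for $6\le\lambda\le11$, by a closed walk of length $\lambda$ through $x$. The edges (5) form an acyclic graph, so every closed walk stays in one attached cycle. No number in $\{6,\dots,11\}$ divides another, so $Z_\lambda$ holds exactly on the cycles of length $\lambda$. The other four rules are
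$$E_j(x,y)\leftarrow Z_{8+j}(u),\,Z_7(u'),\,Z_6(x),\,Z_6(y),\,\mathsf{edge}(u,x),\,\mathsf{edge}(u,u'),\,\mathsf{edge}(u',y).$$
The three edges in this body join different cycles, so they are among the edges (5). The colors then force $u=p_\theta$ and $u'=p'_\theta$ for a tuple $\theta=E_j(x,y)$ of $J$. Conversely, each such tuple satisfies the body. If a selection omits this rule, or a rule on which it depends, then $E_j$ is empty. $\square$

## B Proof of Theorems 2, 3 and 4

**Proof of Theorem 2.** Apply Lemma 5 with $\eta=\varepsilon/2$, and choose one of the $q^t$ secrets $\omega$ uniformly. Output $I=G(I_\omega)$, the two labels, and the candidates of Section 4.2 together with the ten rules of Lemma 8.

(a) We have $\ell=O(\log t)$ and $t\le|I_\omega|=O(\ell|C|)$. For large $t$, this gives $t\le N\le t^{1+\varepsilon}$, and hence
$$N^{1-\varepsilon}\le t.\tag{6}$$
There are $k(2\ell+1)+10$ candidates, each of $O(\log t)$ bits. Their total length is at most $t^\varepsilon\le N^\varepsilon$. The other properties hold by construction.

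(b) A solution for $I_\omega$, together with the ten extra rules, is a solution for $G(I_\omega)$. Conversely, take a solution for $G(I_\omega)$. Remove the extra rules, and every rule that mentions one of the four relations which they leave empty. By Lemma 8(c), what remains is a solution for $I_\omega$. Now apply Lemma 6.

(c) We first establish the following claim.

> $(*)$ If $C$ rejects $S(\omega,\omega')$, then no scorer separates the labels in both $G(I_\omega)$ and $G(I_{\omega'})$.

Write $J=G(I_\omega)$ and $J'=G(I_{\omega'})$. Since $S(\omega,\omega')=S(\omega',\omega)$, Lemmas 7 and 8(b) give homomorphisms in both directions that send $a$ to $b$. A scorer $f$ that separates both would satisfy
$$f(J,a)\le f(J',b)<f(J',a)\le f(J,b)<f(J,a),$$
which is impossible.

Now let $\varphi$ be unsatisfiable. Distinct polynomials of degree less than $t$ agree on fewer than $t$ points. By Lemma 5(c) and $(*)$, each scorer separates the labels for at most one secret. There are fewer than $2^{t+1}$ descriptions of length at most $t$. The probability that one of them separates the labels is therefore at most
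$$2^{t+1}/q^t\le2^{t+1}/8^t\le2^{-t}\le2^{-|\varphi|}.$$
By (6), this covers every scorer of length at most $N^{1-\varepsilon}$. $\square$

**Proof of Theorem 3.** (a) Suppose that such an algorithm exists. Given $\varphi$, let $\pi(\omega)$ be its output on the instance with secret $\omega$. Replace this output by the empty string if the algorithm exceeds its time bound or returns more than $t$ bits.

We claim that $\varphi$ is unsatisfiable if and only if there are secrets $\omega,\omega'$ such that
$$\pi(\omega)=\pi(\omega')\quad\text{and}\quad C\text{ rejects }S(\omega,\omega').\tag{7}$$

Since $q^t>2^{t+1}$, two distinct secrets always have the same output. If $\varphi$ is unsatisfiable, they satisfy (7) by Lemma 5(c). If $\varphi$ is satisfiable, the instance is solvable for every secret, so by (6) each $\pi(\omega)$ describes a separating scorer. Then (7) would contradict $(*)$.

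Condition (7) can be checked in polynomial time without evaluating any scorer. Hence unsatisfiability is in NP, and $\mathrm{NP}=\mathrm{coNP}$.

(b) Run the reduction and then the algorithm, within its time bound. Accept if the output has at most $t$ bits and separates the labels. Satisfiable formulas are accepted with probability at least $1/2$, and unsatisfiable ones with probability at most $2^{-t}$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ by self-reducibility of satisfiability. $\square$

**Proof of Theorem 4.** Let $O_+=\{T(c_1),\dots,T(c_m)\}$. If $m=0$, the empty program is consistent. If some $c_i$ does not occur in $I$, no program is consistent. Otherwise $m=O(N)$. Take a variable $x_c$ for each constant $c$, and let $\mathrm{Body}$ be $I$ with every $c$ replaced by $x_c$. Output
$$W(x_{c_1},\dots,x_{c_m})\leftarrow\mathrm{Body},$$
$$W(y_2,\dots,y_m,y_1)\leftarrow W(y_1,\dots,y_m),\qquad T(y_1)\leftarrow W(y_1,\dots,y_m).$$
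This program has length $O(N\log N)$. Its $T$-tuples are exactly the images of positive labels under homomorphisms $I\to I$. These include $O_+$, and every program that derives $O_+$ derives all of them. So if any program is consistent, this one is. $\square$

## C Proof of Theorem 9

We use the following theorem of Song [2026].

**Fact B.** *Fix $0<\varepsilon<1$. Given a binary matrix $H$ with $M$ columns, a binary vector $s$, and an integer $k\ge1$, it is NP-hard under deterministic many-one reductions to distinguish the following cases over $\mathbb F_2$:*

- *the system $Hz=s$ has a solution of Hamming weight at most $k$;*
- *it has no solution of weight at most $kM^{1-\varepsilon}$.*

**Proof of Theorem 9.** Reduce $\varphi$ to such a system. We may assume that $s\ne0$, that $k\le M^\varepsilon$, and that $M$ exceeds any constant depending on $\varepsilon$ and $\delta$. In the other cases, Gaussian elimination or exhaustive search decides the instance. We then replace it by a large identity matrix, with $k=1$ and with $s$ a unit vector or the all-ones vector, as appropriate.

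Put $t=\lfloor M^{1-\varepsilon}\rfloor$ and $m=\lceil2t/\delta^2\rceil$. Let $Q$ be the least power of two with $Q\ge44M/t$, and let $\lambda$ be least with $2^\lambda>MQ$. Set $L=k\lambda$.

**1. Gadgets.** Give the pairs in $[M]\times[Q]$ distinct *addresses* in $\{0,1\}^\lambda$. At least one address is unused.

For a table $\tau:[M]\times[Q]\to\mathbb F_2$, the database $J_\tau$ has two hubs, $o_0$ and $o_1$. From each hub grows a complete binary tree of depth $\lambda$, with edges $\mathsf e_0$ and $\mathsf e_1$, whose leaves are identified with hubs. Reading the address of $(\sigma,y)$ from $o_\beta$ leads to $o_{\beta+\tau(\sigma,y)}$. Reading an unused address leads back to $o_\beta$.

**2. Labels.** Choose $\omega\in[Q]^M$ uniformly. For a bit $\beta$, define a distribution $\mathcal D_{\omega,\beta}$ on tables as follows. Choose a binary vector $\rho$ uniformly subject to $\rho\cdot s=\beta$. Set $\tau(\sigma,\omega_\sigma)=\rho\cdot H_\sigma$, where $H_\sigma$ is column $\sigma$ of $H$. Fill all other entries with independent uniform bits.

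For each $\beta$, draw $m$ independent tables from $\mathcal D_{\omega,\beta}$. Let $I$ be the disjoint union of their gadgets and of a point $\top$ with a loop in both relations. In each gadget, label $P_1(o_0,o_1)$ positive if $\beta=1$ and negative if $\beta=0$.

We have $N=\Theta(mMQ)=\Theta(M^2)$. For large $M$, it follows that $L\le N^\varepsilon$ and $N^{1/2-\varepsilon}\le t$.

**3. Satisfiable formulas.** Identify vectors with their supports, and let $Hz=s$ with $|z|\le k$. Concatenate the addresses of $(\sigma,\omega_\sigma)$ for $\sigma\in z$, and pad to length $L$ with an unused address. A table drawn from $\mathcal D_{\omega,\beta}$ satisfies
$$\sum_{\sigma\in z}\tau(\sigma,\omega_\sigma)=\rho\cdot Hz=\beta.$$
So the unique path from $o_0$ along this word ends at $o_\beta$. The rules that spell the word form a solution, proving (a).

**4. Programs as functions of a table.** Now let $\varphi$ be unsatisfiable, so that every solution of $Hz=s$ has weight greater than $t$. Fix a Datalog program $\Pi$. Let $f(\tau)\in\{0,1\}$ indicate whether $\Pi$ derives $P_1(o_0,o_1)$ from the disjoint union of $J_\tau$ and $\top$.

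If $J_\tau$ is a gadget of $I$, this union embeds in $I$. Conversely, $I$ maps onto it by sending the other gadgets to $\top$. Both homomorphisms fix the hubs, so $f(\tau)$ is also the answer of $\Pi$ on that gadget within $I$.

**5. The advantage of one program.** Let
$$\Delta(\omega)=\mathbb E_{\mathcal D_{\omega,1}}f-\mathbb E_{\mathcal D_{\omega,0}}f.$$
Expand $f=\sum_X\hat f(X)\chi_X$ over subsets $X\subseteq[M]\times[Q]$, where $\chi_X(\tau)=(-1)^{\sum_{e\in X}\tau(e)}$.

The expectation of $\chi_X$ under $\mathcal D_{\omega,\beta}$ vanishes unless $X$ has the form $X(z,\omega)=\{(\sigma,\omega_\sigma):\sigma\in z\}$. In that case it equals $\mathbb E_\rho(-1)^{\rho\cdot Hz}$. This is $1$ if $Hz=0$, it is $(-1)^\beta$ if $Hz=s$, and it is $0$ otherwise. Hence
$$\Delta(\omega)=-2\sum_{z:\,Hz=s}\hat f(X(z,\omega)).$$

There are $\binom MjQ^j$ sets $X$ of size $j$ that are graphs of partial functions from $[M]$ to $[Q]$. Each agrees with $\omega$ with probability $Q^{-j}$. Summing over such graphs, and using Cauchy–Schwarz with $\sum_X\hat f(X)^2\le1$, we obtain
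$$\mathbb E_\omega|\Delta(\omega)|\le2\sum_{|X|>t}Q^{-|X|}\,|\hat f(X)|\le2\Big(\sum_{j>t}\binom MjQ^{-j}\Big)^{1/2}.$$
For $j>t$ we have $\binom MjQ^{-j}\le(eM/(tQ))^j\le16^{-j}$. Thus $\mathbb E_\omega|\Delta(\omega)|\le4^{-t}$. By Markov's inequality, $|\Delta(\omega)|>\delta$ with probability at most $4^{-t}/\delta$.

**6. All short programs.** Fix $\omega$ with $|\Delta(\omega)|\le\delta$. The fraction of labels on which $\Pi$ is correct is an average of $2m$ independent bits, with expectation $1/2+\Delta(\omega)/2$. By Hoeffding's inequality, it exceeds $1/2+\delta$ with probability at most $e^{-m\delta^2}\le4^{-t}$.

There are fewer than $2^{t+1}$ programs of length at most $t$. The probability that any of them exceeds accuracy $1/2+\delta$ is therefore at most $2^{1-t}(1+1/\delta)$, which is below $0.01$ for large $M$. Since $N^{1/2-\varepsilon}\le t$, this proves (b). $\square$
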